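\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\es}{\varepsilon_s}
\newcommand{\ew}{\varepsilon_n}
\newcommand{\ebs}{\varepsilon_b^{*}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\IE}{I_{\rm E}}
\newcommand{\IG}{I_{\rm G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ord}{O}
\DeclareMathOperator{\ord}{o}

\title{Sharp Lower Bounds on the Energy per Bit of Finite Constellations in the Discrete-Time Poisson Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum energy per bit of an arbitrary fixed finite constellation is studied in the discrete-time Poisson channel with additive noise of mean $\ew$. With geometric noise, the mutual information never exceeds that of an additive exponential-noise channel of noise mean $1/\lambda$, where $\lambda=\log(1+1/\ew)$. The energy per bit is therefore larger than $\log 2/(\lambda\CE)$, where $\CE$ is the cumulative entropy of the unit-energy constellation. With Poisson noise, a Gaussian channel of noise variance $\ew$ plays the same role. Each constellation attains both lower bounds to first order as $\ew\to\infty$, and the second-order terms are determined. For constellations containing the origin, two terms are also found as $\ew\to0$. The capacity per unit energy in geometric noise is shown to be $\lambda$, rather than the previously reported $1/\ew$.
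\end{abstract}

\section{Motivation and Notation}

In the Gaussian channel, a fixed constellation is most energy-efficient at vanishing signal-to-noise ratio, so that one Taylor coefficient gives its minimum energy per bit. Martinez \cite{martinez08} showed that this method breaks down in the discrete-time Poisson channel with additive noise. There the mutual information is quadratic at zero signal energy, the energy per bit diverges, and the minimum lies at some unknown positive rate. He left its determination as an open problem. Later work on this channel \cite{lapidoth08,wang14,cheraghchi20} has refined the bounds on the capacity, for which the input changes with the signal energy. We know of no later result on the problem for a fixed constellation.

The channel output is
\begin{equation}
 Y=S+Z,
\end{equation}
where, given the input $X$, the count $S$ is Poisson with mean $\es X$. The noise $Z$ is independent of $(X,S)$, has mean $\ew>0$, and is either Poisson or geometric. In the geometric case $\Pr(Z=z)=(1-\beta)\beta^z$ for $z\ge0$, and we set
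\begin{equation}
 \beta=\frac{\ew}{1+\ew},\qquad \lambda=-\log\beta=\log\Bigl(1+\frac1{\ew}\Bigr).
\end{equation}
A \emph{constellation} consists of finitely many points $0\le x_1<\dots<x_M$, $M\ge2$, used with probabilities $p_j>0$ and normalized to $\E X=1$. Its second moment is $\mu_2$, its distribution function is $F$, and $F_j=F(x_j)$. Information is measured in nats. The quantity of interest is
\begin{equation}\label{eq:def}
 \ebs=\min_{\es>0}\frac{\es\log2}{I(X;Y)}.
\end{equation}

Let $\phi(u)=-u\log u$. For a non-negative random variable $U$ we write
\begin{equation}
 \Ent(U)=\E[U\log U]-\E U\log\E U,\qquad
 \CE(U)=\int_0^\infty\phi\bigl(\Pr(U\le t)\bigr)\,dt .
\end{equation}
The second quantity is the cumulative entropy of Di Crescenzo and Longobardi \cite{dicrescenzo09}. For the constellation itself it is
\begin{equation}
 \CE=\CE(X)=-\sum_{j=1}^{M-1}(x_{j+1}-x_j)F_j\log F_j,
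\end{equation}
and $0<\CE<1$ because $\phi(u)<1-u$ on $[0,1)$. Finally, with $W$ a unit-mean exponential variable and $N$ a standard Gaussian variable, both independent of $X$, we define
\begin{equation}
 \IE(s)=I(X;sX+W),\qquad \IG(s)=I(X;sX+N).
\end{equation}

We give lower bounds on $\ebs$ that hold for every constellation and every noise level, prove that their constants cannot be improved, and find two terms of $\ebs$ in strong noise and, when $x_1=0$, in weak noise. Section~\ref{sec:main} contains the statements, and the appendices contain the proofs.

\section{Main Results and Discussion}\label{sec:main}

\subsection{Comparison with Continuous Additive Noise}

Since the minimum in Eq.~\eqref{eq:def} is not at $\es=0$, we need bounds on the mutual information at all signal energies.

\begin{theorem}\label{thm:compare}
For every constellation and all $\es,\ew>0$, the mutual information with geometric noise satisfies
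\begin{equation}\label{eq:compG}
 I(X;Y)\le \IE(\lambda\es)<\lambda\,\CE\,\es,
\end{equation}
and with Poisson noise it satisfies
\begin{equation}\label{eq:compP}
 \IG\Bigl(\frac{\es}{\sqrt{\ew+\es x_M}}\Bigr)\le I(X;Y)\le\IG\Bigl(\frac{\es}{\sqrt{\ew}}\Bigr).
\end{equation}
For no $\ew$ do the upper bounds remain valid for all constellations and all $\es$ if $\lambda$, respectively $1/\sqrt{\ew}$, is replaced by a smaller number. With geometric noise the capacity per unit energy is ${\rm C}_1=\lambda$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:geo} for geometric noise and Appendix~\ref{app:poi} for Poisson noise.
\end{proof}

In the terminology of K\"orner and Marton \cite{korner77}, the exponential channel is \emph{more capable} than the channel with geometric noise. Data processing alone gives the weaker bound $\IE(\es/\ew)$, since $Y$ is a Poisson count of mean $\es X+\ew W$. It cannot give Eq.~\eqref{eq:compG}. Indeed, the likelihood ratio of $x_2$ to $x_1$ in the exponential channel is at most $e^{\lambda\es(x_2-x_1)}$, a bound which survives any processing of the output. In our channel this ratio tends to the larger value $e^{\es(x_2-x_1)/\ew}$ as $y\to\infty$.

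The proofs trade one observation for the other at a constant rate. This is a continuous form of the standard argument which extends the more-capable order to product channels; for that order among Poisson channels, see \cite{kim15,shende17}. For Poisson noise the required derivatives are those of Guo, Shamai and Verd\'u \cite{guo05,guo08}. For geometric noise the main step is a new differential inequality, Lemma~\ref{lem:diff}.

The value of ${\rm C}_1$ corrects \cite[Theorem~2]{martinez08}, where $1/\ew$ is stated. The argument in Appendix~A of that paper substitutes a lower bound on $q$ into $q\log q$, a function which decreases for $q<1/e$. The inequality ${\rm C}_1\le\lambda$ also follows from the maximum-entropy bound on the capacity in \cite{martinez07}. The two values agree to first order as $\ew\to\infty$.

\subsection{Minimum Energy per Bit}

Two further constants enter for geometric noise. With $\Phi$ the standard Gaussian distribution function, let
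\begin{align}
 B&=\int_{x_1}^{x_M}\E\bigl[(t-X)^+\bigr]\bigl(F(t)-1-\log F(t)\bigr)\,dt,\\
 K&=\sum_{j=2}^M\sqrt{x_j}\int_{-\infty}^{\infty}d_j\bigl(\Phi(v)\bigr)\,dv,
\end{align}
where
\begin{equation}
 d_j(u)=(1-u)\phi(F_{j-1})+u\phi(F_j)+p_j\phi(u)-\phi(F_{j-1}+p_ju).
\end{equation}
Both are finite and positive.

\begin{theorem}\label{thm:geo}
With geometric noise, for every constellation and every $\ew>0$,
\begin{equation}\label{eq:sandG}
 \lambda\bigl(\CE-2(\lambda\mu_2)^{1/3}\bigr)\le\frac{\log2}{\ebs}<\lambda\,\CE .
\end{equation}
For a fixed constellation and $\ew\to\infty$,
\begin{equation}\label{eq:asymG}
 \ebs=\frac{\log2}{\CE}\Biggl(\ew+\frac3{\CE}\Bigl(\frac{BK^2}{4}\Bigr)^{1/3}\ew^{2/3}+\ord\bigl(\ew^{2/3}\bigr)\Biggr),
\end{equation}
and every minimizing signal energy satisfies $\es\sim\bigl(K\ew/(2B)\bigr)^{2/3}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:highG}.
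\end{proof}

For Poisson noise, let $\gamma=\max_{s>0}\IG(s)/s$. The ratio is continuous and vanishes at $0$ and $\infty$, so its maximizers form a compact set $\Sigma\subset(0,\infty)$. Let $\hat X_s=\E[X\,|\,sX+N]$.

\begin{theorem}\label{thm:poi}
With Poisson noise, for every constellation, every $\ew>0$ and every $s\in\Sigma$,
\begin{equation}\label{eq:sandP}
 \frac{\log2}{\gamma}\sqrt{\ew}\le\ebs\le\frac{\log2}{\gamma}\bigl(\sqrt{\ew}+sx_M\bigr).
\end{equation}
For a fixed constellation and $\ew\to\infty$,
\begin{equation}\label{eq:asymP}
 \ebs=\frac{\log2}{\gamma}\Bigl(\sqrt{\ew}+\min_{s\in\Sigma}\frac{s^2}{6\gamma}\E\bigl[X^3-\hat X_s^3\bigr]+\ord(1)\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:poi}.
\end{proof}

In weak noise the answer involves the two coefficients of the noiseless expansion $c_1\es+c_2\es^2+\ord(\es^2)$ of the mutual information \cite[Theorem~3]{martinez08}, namely
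\begin{equation}
 c_1=\E[X\log X]>0,\qquad c_2=\tfrac12(\mu_2-1-\mu_2\log\mu_2)<0 .
\end{equation}

\begin{theorem}\label{thm:low}
Fix a constellation with $x_1=0$. With either noise, as $\ew\to0$,
\begin{equation}\label{eq:low}
 \frac{\log2}{\ebs}=c_1-\bigl(1+\ord(1)\bigr)\sqrt{2p_1|c_2|\,\ew\log\frac1{\ew}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\subsection{Discussion}

The lower bound in Theorem~\ref{thm:geo} is a product,
\begin{equation}
 \ebs>\frac{\log2}{\lambda}\cdot\frac1{\CE}.
\end{equation}
The first factor is the minimum energy per bit of the channel. The second is a penalty that depends only on the constellation. Neither can be enlarged: for fixed noise the bound is approached by sparse on-off signalling, and for a fixed constellation it is approached in strong noise.

Consider uniform pulse-energy modulation, the example plotted in \cite{martinez08}, with equiprobable points $x_j=2(j-1)/(M-1)$. Then
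\begin{equation}
 \CE=\frac{2}{M(M-1)}\sum_{k=1}^{M-1}k\log\frac Mk .
\end{equation}
The infimum over all noise levels of the loss with respect to the channel limit is exactly $1/\CE$. This is about $1.59$, $2.18$ and $2.55$\,dB for $M=2$, $4$ and $8$, and it tends to $3.01$\,dB as $M\to\infty$. More generally, if $x_M\le A$, Jensen's inequality on $[0,A]$ gives $\CE\le(A-1)\log\frac{A}{A-1}$, with equality for the points $0$ and $A$. Hence no constellation with peak-to-average ratio at most $2$ reaches $\ebs/\ew=0$\,dB in geometric noise, whatever its size and probabilities.

The exponent $2/3$ comes from two competing losses. The shot noise of the signal costs $K/\sqrt{\es}$, and the concavity of $\IE$ costs $B\es/\ew$. At the optimum the number of signal quanta grows without bound while the rate decays as $\ew^{-1/3}$. This operating point is invisible in an expansion around $\es=0$.

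At intermediate noise levels we obtain the bounds in Eqs.~\eqref{eq:sandG} and~\eqref{eq:sandP}, but not a closed form for $\ebs$. The remainders in the three expansions are not claimed to be uniform in the constellation.

\appendices

\section{Preliminaries}\label{app:prelim}

In the appendices we write $a=\es$, $n=\ew$ and $I(a)=I(X;Y)$. The channel law is $Q(y|x)$, and $\Pi(\theta)$ denotes a Poisson variable of mean $\theta$.

We have $I(a)=\sum_y\Ent\bigl(Q(y|X)\bigr)$. The functional $\Ent$ is non-negative and positively homogeneous. By the log-sum inequality it is subadditive, with equality only for proportional arguments.

Bounding the mutual information by the average divergence from the law of $\Pi(\E U)$ gives $I(U;\Pi(U))\le\Ent(U)$. Now $Y=\Pi(aX+nW')$, where $W'=1$ for Poisson noise and $W'=W$ for geometric noise. Revealing $W'$ to the receiver yields
\begin{equation}\label{eq:crude}
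 \frac{I(a)}a\le\E\,\eta\Bigl(\frac naW'\Bigr),\qquad \eta(\delta)=\Ent(X+\delta).
\end{equation}
Since $\eta'(\delta)=\E\log(X+\delta)-\log(1+\delta)<0$ and $\eta(\delta)\le\Var(X)/(2\delta)$, the function $\eta$ decreases strictly from $c_1$ to $0$. Thus the continuous function $I(a)/a$ vanishes as $a\to0$. It also vanishes as $a\to\infty$, because $I(a)\le\log M$. The minimum in Eq.~\eqref{eq:def} is therefore attained.

We next collect some facts on exponential noise. The low-signal behaviour of constellations in that channel was studied in \cite{martinezAEN}; we derive what is needed, with no claim of novelty, from the classical hazard-rate expression for the entropy.

\begin{lemma}\label{lem:exp}
Let $U\ge0$ have a finite second moment and distribution function $F_U$. For $s>0$ let $g_s(t)=\E\bigl[e^{-s(t-U)}\ind\{U\le t\}\bigr]$. Then
\begin{equation}\label{eq:hazard}
 I(U;sU+W)=s\int_0^\infty g_s\log\Bigl(1+\frac{1-F_U}{g_s}\Bigr)dt,
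\end{equation}
where the integrand is zero if $g_s=0$. Moreover,
\begin{equation}\label{eq:expb}
 s\CE(U)-\tfrac12s^2\E U^2\le I(U;sU+W)\le s\CE(U)\le s\sqrt{\Var U}.
\end{equation}
\end{lemma}
\begin{proof}
The variable $U+W/s$ has density $sg_s$ and survival function $T=1-F_U+g_s$. Subtracting the differential entropy of $W/s$ from its own gives $I(U;sU+W)=-s\int g_s\log g_s\,dt-1$. Since $s\int g_s\log T\,dt=\int_0^1\log u\,du=-1$, Eq.~\eqref{eq:hazard} follows.

For $c>0$ the map $g\mapsto g\log(1+c/g)$ is strictly increasing, concave, and zero at the origin. As $e^{-st}F_U\le g_s\le F_U$, the integrand lies between $e^{-st}\phi(F_U)$ and $\phi(F_U)$. These differ by at most $st(1-F_U)$, whose integral is $s\E U^2/2$. This proves the first two inequalities.

Finally, $\phi(v)=\int_v^1(1+\log u)\,du$, so $\CE(U)=\int_0^1F_U^{-1}(u)(1+\log u)\,du$. The weight $1+\log u$ has mean zero and mean square one on $(0,1)$, and the Cauchy--Schwarz inequality gives the last bound.
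\end{proof}

For $U=X$ the integral in Eq.~\eqref{eq:hazard} runs over $[x_1,x_M)$, where $p_1\le F\le1-p_M$. For $t>x_1$, $g_s(t)$ is strictly decreasing in $s$, so $\IE(s)/s$ is strictly decreasing. Also, $g_s(t)=F(t)-s\E[(t-X)^+]+\Ord(s^2)$ uniformly on this interval, and the derivative of $g\log(1+(1-F)/g)$ at $g=F$ is $F-1-\log F>0$. Therefore
\begin{equation}\label{eq:IEexp}
 \frac{\IE(s)}s=\CE-Bs+\Ord(s^2)\quad\text{as }s\to0,
\end{equation}
with $B>0$. In particular, the second inequality in Eq.~\eqref{eq:compG} holds.

\section{Comparison for Geometric Noise}\label{app:geo}

Convolving the Poisson and geometric laws gives
\begin{equation}\label{eq:law}
 Q(y|x)=(1-\beta)\beta^y\,e^{ax/n}\Pr\bigl(\Pi(ax/\beta)\le y\bigr).
\end{equation}
With $Q(-1|x)=0$, we have
\begin{equation}\label{eq:two}
 Q(y+1|x)\ge\beta Q(y|x),\qquad \partial_aQ(y|x)=x\bigl(Q(y-1|x)-Q(y|x)\bigr).
\end{equation}
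For bounded $a$, the ratio $Q(y|x_j)/\beta^y$ is bounded above and away from zero, uniformly in $y$ and $j$. The posterior probabilities are thus bounded away from zero, and all the series below converge geometrically. In particular, $I(a)$ may be differentiated termwise, and is continuously differentiable jointly in $a$ and the positive input probabilities.

We denote by $\CE(X|Y)$ the cumulative entropy of the posterior law of $X$. It is a function of $Y$.

\begin{lemma}\label{lem:diff}
For every finitely supported $X\ge0$, not necessarily of unit mean, and every $a>0$,
\begin{equation}
 I'(a)\le\lambda\,\E\,\CE(X|Y).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar Q$ be the law of $Y$ and $\pi_y$ the posterior law of $X$. Differentiating with Eq.~\eqref{eq:two}, shifting the index $y$, and writing $x=\int_0^\infty\ind\{t<x\}\,dt$, we obtain
\begin{equation}
 I'(a)=\int_0^{x_M}L(t)\,dt,\qquad
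 L(t)=\sum_y\bar Q(y)\sum_{x>t}\pi_y(x)\log\frac{\pi_{y+1}(x)}{\pi_y(x)} .
\end{equation}
For $t<x_1$ the inner sum is $-D(\pi_y\|\pi_{y+1})$, so $L(t)\le0$.

Fix $t\in[x_1,x_M)$, and let $f_y=\Pr(X\le t\,|\,Y=y)\in(0,1)$ and $\psi_y=-\log f_y>0$. The inner sum satisfies
\begin{equation}\label{eq:key}
 \sum_{x>t}\pi_y(x)\log\frac{\pi_{y+1}(x)}{\pi_y(x)}
 \le(1-f_y)\log\frac{1-f_{y+1}}{1-f_y}
 \le f_y\psi_y\log\frac{\psi_{y+1}}{\psi_y}.
\end{equation}
The first step is the log-sum inequality. For the second, the derivative of $\log(1-e^{-\psi})$ with respect to $\log\psi$ is $\psi/(e^\psi-1)$, which is decreasing. The function is therefore concave in $\log\psi$ and lies below its tangent at $\psi_y$, whose slope is $f_y\psi_y/(1-f_y)$.

Let $m_y=\bar Q(y)f_y=\Pr(X\le t,Y=y)$. By Eq.~\eqref{eq:two}, $\beta m_y\le m_{y+1}$. Using $\log u\le\lambda+\beta u-1$ in Eq.~\eqref{eq:key}, we get
\begin{equation}
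 L(t)\le\lambda\sum_ym_y\psi_y+\sum_y\beta m_y\psi_{y+1}-\sum_ym_y\psi_y
 \le\lambda\sum_ym_y\psi_y=\lambda\,\E\,\phi(f_Y).
\end{equation}
Integration over $t$ completes the proof.
\end{proof}

We now prove Eq.~\eqref{eq:compG}. Let $Y_a$ be the output at signal energy $a$, let $V_s=X+W/s$ be conditionally independent of $Y_a$ given $X$, and put
\begin{equation}
 \Psi(a,s)=I(X;Y_a,V_s)=\IE(s)+I(X;Y_a|V_s),\qquad a,s>0.
\end{equation}
The posterior given $V_s$ depends only on the largest $k$ with $x_k\le V_s$, and is proportional to $p_je^{sx_j}$ for $j\le k$. These $M$ posteriors and their probabilities are smooth in $s$, so $\Psi$ is continuously differentiable. Applying Lemma~\ref{lem:diff} to each of them gives
\begin{equation}\label{eq:da}
 \partial_a\Psi\le\lambda\,\E\,\CE(X|Y_a,V_s).
\end{equation}

Next let $V'_h$ be a further conditionally independent observation of the same kind, with parameter $h$. Given $X=x$, the pair $(V_s,V'_h)$ has density
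\[
 sh\,e^{-sv-hv'}e^{(s+h)x}\,\ind\{x\le\min(v,v')\}.
\]
Thus $\min(V_s,V'_h)$ is a sufficient statistic, and it has the conditional law of $V_{s+h}$. It follows that $\Psi(a,s+h)-\Psi(a,s)=I(X;V'_h|Y_a,V_s)$. By Eq.~\eqref{eq:expb}, this differs from $h\,\E\,\CE(X|Y_a,V_s)$ by at most $h^2x_M^2/2$. Hence
\begin{equation}\label{eq:ds}
 \partial_s\Psi=\E\,\CE(X|Y_a,V_s).
\end{equation}

By Eqs.~\eqref{eq:da} and~\eqref{eq:ds}, $\Psi\bigl(a,\lambda(\es-a)\bigr)$ is non-increasing on $0<a<\es$. Since $I(a)\le\Psi(a,s)\le I(a)+\IE(s)$, for $0<a'<a<\es$ we have
\begin{equation}
 I(a)\le I(a')+\IE\bigl(\lambda(\es-a')\bigr).
\end{equation}
Letting $a'\to0$ and $a\to\es$ proves Eq.~\eqref{eq:compG}.

It remains to show that $\lambda$ is optimal. The integer part of $W/\lambda$ has the law of $Z$ and is independent of the fractional part. For every non-negative integer-valued $U$ independent of the noise, therefore,
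\begin{equation}\label{eq:floor}
 I(U;U+Z)=I(U;\lambda U+W).
\end{equation}
Take $U=\Pi(u)$ and let $Q_u$ be the law of $U+Z$. Since $\log Q_0(y)=\log(1-\beta)-\lambda y$, we have $D(Q_u\|Q_0)=\lambda u-I(U;U+Z)$. Eq.~\eqref{eq:expb} then gives
\begin{equation}
 \lambda\bigl(u-\sqrt u\bigr)\le D(Q_u\|Q_0)\le\lambda u .
\end{equation}
Verd\'u's formula ${\rm C}_1=\sup_{u>0}D(Q_u\|Q_0)/u$, valid for channels with an input of zero cost \cite{verdu90}, yields ${\rm C}_1=\lambda$.

Finally, use the points $0$ and $1/p$ with probabilities $1-p$ and $p$, and let $\es=pu$. Then $I(X;Y)\ge pD\bigl(Q_u\|(1-p)Q_0+pQ_u\bigr)$. By lower semicontinuity of the divergence, $\liminf_{p\to0}I(X;Y)/\es\ge\lambda(1-u^{-1/2})$. As $u$ is arbitrary and $\IE(s)\le s$, no smaller number can replace $\lambda$ in Eq.~\eqref{eq:compG}.

\section{Minimum Energy per Bit for Geometric Noise}\label{app:highG}

The right-hand inequality in Eq.~\eqref{eq:sandG} is Eq.~\eqref{eq:compG} at a minimizing $\es$. For the other one, let $T_1,T_2,\dots$ be the arrival times of a unit-rate Poisson process. Their densities add up to one on $(0,\infty)$, and $\Pr(S\le k)=\E F(T_{k+1}/a)$. By concavity of $\phi$,
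\begin{equation}
 \CE(S)\ge\sum_{k\ge0}\E\,\phi\bigl(F(T_{k+1}/a)\bigr)=a\CE .
\end{equation}
We have $I(a)=I(S;Y)-I(S;Y|X)$, with $\E S^2=a^2\mu_2+a$ and $\E\sqrt{\Var(S|X)}\le\sqrt a$. Applying Eqs.~\eqref{eq:floor} and~\eqref{eq:expb} to both terms gives
\begin{equation}
 \frac{I(a)}{\lambda a}\ge\CE-\frac{\lambda a\mu_2}2-\frac\lambda2-\frac1{\sqrt a}.
\end{equation}
If $\lambda\le1$, then $\lambda\le(\lambda\mu_2)^{1/3}$ and the choice $a=(\lambda\mu_2)^{-2/3}$ proves the claim. If $\lambda>1$, the left-hand side of Eq.~\eqref{eq:sandG} is negative.

We turn to Eq.~\eqref{eq:asymG}, starting from an exact formula. Put $s=a/n$ and
\[
 \theta_j=ax_j/\beta,\qquad G_j(y)=\Pr\bigl(\Pi(\theta_j)\le y\bigr),\qquad h_j=\Ent\bigl(e^{sX}\ind\{X\le x_j\}\bigr).
\]
For a vector $g$ with $1\ge g_1\ge\dots\ge g_M\ge g_{M+1}=0$, write $g(x_j)=g_j$ and define
\begin{equation}
 \Delta_s(g)=\sum_{j=1}^M(g_j-g_{j+1})h_j-\Ent\bigl(e^{sX}g(X)\bigr).
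\end{equation}
Because $g(X)=\sum_j(g_j-g_{j+1})\ind\{X\le x_j\}$, subadditivity shows that $\Delta_s(g)\ge0$, with equality exactly when at most one difference $g_j-g_{j+1}$ is non-zero. The function $\Delta_s(g)$ is jointly continuous. Like $\phi$ on bounded intervals, it is H\"older continuous in $g$ with exponent $1/2$, uniformly for $0\le s\le1$.

The vector $G(y)=(G_j(y))_j$ is of the above type. Normalization in Eq.~\eqref{eq:law} gives $\sum_y(1-\beta)\beta^yG_j(y)=e^{-sx_j}$. Moreover, with $x_{M+1}=\infty$,
\[
 \IE(s)=\int_0^\infty se^{-sv}\Ent\bigl(e^{sX}\ind\{X\le v\}\bigr)dv=\sum_{j=1}^M\bigl(e^{-sx_j}-e^{-sx_{j+1}}\bigr)h_j .
\]
Hence $\IE(s)-I(a)=\sum_y(1-\beta)\beta^y\Delta_s(G(y))$, that is,
\begin{equation}\label{eq:exact}
 \frac{nI(a)}a=\frac{\IE(s)}s-\frac\beta a\sum_{y\ge0}\beta^y\Delta_s\bigl(G(y)\bigr).
\end{equation}

Suppose now that $a\to\infty$ and $a/n\to0$; constants $C$ depend only on the constellation. Chernoff's bound with parameter $\pm a^{-1/2}$, together with $e^u-1-u\le u^2$ for $|u|\le1$ and $\theta_j/a\le2x_M$, gives
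\begin{equation}\label{eq:chernoff}
 \bigl|G_j(y)-\ind\{y\ge\theta_j\}\bigr|\le Ce^{-|y-\theta_j|/\sqrt a}.
\end{equation}
Since $\Delta_s$ vanishes at the vector of these indicators,
\[
 \Delta_s(G(y))\le C\sum_je^{-|y-\theta_j|/(2\sqrt a)}.
\]
Fix $\ell>0$. The terms outside the windows $|y-\theta_j|\le\ell\sqrt a$ contribute at most $C\sqrt a\,e^{-\ell/2}$ to the sum in Eq.~\eqref{eq:exact}.

The windows are eventually disjoint. Uniformly in the $j$-th window, $\beta^y\to1$, and by Eq.~\eqref{eq:chernoff} $G_i(y)\to1$ for $i<j$ and $G_i(y)\to0$ for $i>j$. The first window contributes $\ord(\sqrt a)$, because $\Delta_0(u,0,\dots,0)=0$. For $j\ge2$, with $u$ in position $j$,
\[
 \Delta_0(1,\dots,1,u,0,\dots,0)=d_j(u).
\]
This function is positive on $(0,1)$, H\"older continuous, and zero at the endpoints, so $0<K<\infty$. By the central limit theorem, $G_j(y)-\Phi\bigl((y-\theta_j)/\sqrt{ax_j}\bigr)\to0$ uniformly in $y$. The $j$-th window is thus a Riemann sum, equal to
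\[
 \sqrt{ax_j}\int_{|v|\le\ell/\sqrt{x_j}}d_j\bigl(\Phi(v)\bigr)dv+\ord(\sqrt a).
\]
Letting $\ell\to\infty$ shows that the whole sum is $(K+\ord(1))\sqrt a$. With Eq.~\eqref{eq:IEexp},
\begin{equation}\label{eq:regime}
 \frac{nI(a)}a=\CE-\bigl(1+\ord(1)\bigr)\Bigl(\frac{Ba}n+\frac K{\sqrt a}\Bigr)
 \quad\text{as }a\to\infty,\ \frac an\to0 .
\end{equation}

We next verify that every maximizer $a$ of $I(a)/a$ is in this regime as $n\to\infty$. By Eq.~\eqref{eq:sandG}, $nI(a)/a\to\CE$. The first term in Eq.~\eqref{eq:exact} is at most $\CE$ and the summands are non-negative, so
\begin{equation}\label{eq:loc}
 \IE(s)/s\to\CE,\qquad \Delta_s\bigl(G(0)\bigr)/a\to0 .
\end{equation}
The first limit forces $s\to0$, by strict monotonicity. Suppose that $a\to\alpha<\infty$ along a subsequence. If $\alpha>0$, then $\Delta_s(G(0))\to\Delta_0\bigl((e^{-\alpha x_j})_j\bigr)>0$. If $\alpha=0$, then
\[
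 \Delta_s\bigl(G(0)\bigr)\ge\bigl(G_1(0)-G_2(0)\bigr)h_1-\Ent\bigl(e^{-aX}\bigr)
 =a(x_2-x_1)\phi(p_1)+\ord(a).
\]
Both cases contradict Eq.~\eqref{eq:loc}, so $a\to\infty$.

Finally, write $a=ra_0$ with $a_0=(Kn/(2B))^{2/3}$. Then
\begin{equation}
 \frac{Ba}n+\frac K{\sqrt a}=\Bigl(\frac{BK^2}{4n}\Bigr)^{1/3}\Bigl(r+\frac2{\sqrt r}\Bigr).
\end{equation}
The last factor diverges at $0$ and $\infty$ and has its unique minimum, equal to $3$, at $r=1$. Comparing a maximizer with $a_0$ in Eq.~\eqref{eq:regime} gives $r\to1$ and
\[
 \frac{n\log2}{\ebs}=\CE-\bigl(3+\ord(1)\bigr)\Bigl(\frac{BK^2}{4n}\Bigr)^{1/3},
\]
which is equivalent to Eq.~\eqref{eq:asymG}.

\section{Comparison and Minimum Energy per Bit for Poisson Noise}\label{app:poi}

For a positive, finitely supported $U$, the identities of \cite{guo08} and \cite{guo05} read
\begin{align}
 \frac d{d\tau}I\bigl(U;\Pi(\tau U)\bigr)&=\E\Ent\bigl(U\,|\,\Pi(\tau U)\bigr),\\
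 \frac d{d\sigma}I\bigl(U;\sqrt\sigma U+N\bigr)&=\tfrac12\E\Var\bigl(U\,|\,\sqrt\sigma U+N\bigr),
\end{align}
where $\Ent$ and $\Var$ are computed under the posterior law. Take $U=n+aX$. Let $\mathcal O$ be the pair of these two observations, conditionally independent given $U$, and now put $\Psi(\tau,\sigma)=I(U;\mathcal O)$. By the chain rule, applying each identity to the posterior given the other observation,
\begin{equation}
 \partial_\tau\Psi=\E\Ent(U|\mathcal O),\qquad \partial_\sigma\Psi=\tfrac12\E\Var(U|\mathcal O).
\end{equation}
The conditional derivatives are bounded, which justifies differentiating under the expectation. Both partial derivatives are continuous by dominated convergence, and $\Psi$ is continuous for $\tau,\sigma\ge0$.

Since $(u\log u)''=1/u$ and $n\le U\le n+ax_M$, Taylor's theorem gives
\begin{equation}
 \frac{\partial_\sigma\Psi}{n+ax_M}\le\partial_\tau\Psi\le\frac{\partial_\sigma\Psi}{n}.
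\end{equation}
On $0\le\tau\le1$, therefore, $\Psi$ is non-increasing along $\sigma=(1-\tau)/n$ and non-decreasing along $\sigma=(1-\tau)/(n+ax_M)$. As $\Psi(1,0)=I(a)$ and $\Psi(0,\sigma)=\IG(a\sqrt\sigma)$, this proves Eq.~\eqref{eq:compP}. The factor $1/\sqrt n$ is optimal by the lower bound at small $a$, because $\IG$ is strictly increasing.

The upper bound in Eq.~\eqref{eq:compP} gives $I(a)/a\le\gamma/\sqrt n$. For $s\in\Sigma$, let $a$ solve $a=s\sqrt{n+ax_M}$. Then $a\le s\sqrt n+s^2x_M$, and the lower bound gives $I(a)\ge\gamma s$. This proves Eq.~\eqref{eq:sandP}.

For Eq.~\eqref{eq:asymP}, put $a=s\sqrt n$ with $s>0$ arbitrary, and let $\mathcal O_\tau$ be the observation at $(\tau,(1-\tau)/n)$. Integrating along this path,
\begin{equation}
 \IG(s)-I(s\sqrt n)=\int_0^1\E\Bigl[\frac{\Var(U|\mathcal O_\tau)}{2n}-\Ent(U|\mathcal O_\tau)\Bigr]d\tau .
\end{equation}
Up to an affine function, $u\log u$ equals $\frac{(u-n)^2}{2n}-\frac{(u-n)^3}{6n^2}+\Ord\bigl(\frac{(u-n)^4}{n^3}\bigr)$. Uniformly for bounded $s$, it follows that
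\begin{equation}
 \rho_n(s):=\frac{\sqrt n}s\bigl(\IG(s)-I(s\sqrt n)\bigr)
 =\frac{s^2}6\int_0^1\E\bigl[X^3-\E[X|\mathcal O_\tau]^3\bigr]d\tau+\Ord(n^{-1/2}).
\end{equation}

Let $n\to\infty$ and $s\to s_0>0$, and write the count as $\tau n+\sqrt n\,\xi$. Given $X$, the variable $\xi$ converges in law to a Gaussian of mean $\tau s_0X$ and variance $\tau$. Up to a term free of $x$, the count contributes to the log-likelihood of $x$ the amount
\[
 (\tau n+\sqrt n\,\xi)\log\Bigl(1+\frac{sx}{\sqrt n}\Bigr)-\tau s\sqrt n\,x
 =s_0x\xi-\tfrac12\tau s_0^2x^2+\ord(1)
\]
in probability. This is the log-likelihood of a Gaussian observation with signal-to-noise ratio $\tau s_0^2$, and the other observation adds $(1-\tau)s_0^2$. So $\E[X|\mathcal O_\tau]$ converges in law to $\hat X_{s_0}$. By bounded convergence, $\rho_n(s)\to\rho(s_0)$, where $\rho(s)=s^2\E[X^3-\hat X_s^3]/6$ is continuous.

To conclude, observe that
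\begin{equation}
 \frac{\sqrt n\log2}{\ebs}=\max_{s>0}\Bigl(\frac{\IG(s)}s-\frac{\rho_n(s)}{\sqrt n}\Bigr).
\end{equation}
Choosing the best $s\in\Sigma$ shows that the maximum is at least $\gamma-(\min_\Sigma\rho+\ord(1))/\sqrt n$. Since $\rho_n\ge0$, any maximizers $s_n$ satisfy $\IG(s_n)/s_n\to\gamma$, and so approach $\Sigma$. Hence $\liminf\rho_n(s_n)\ge\min_\Sigma\rho$, which gives the matching upper bound and proves Eq.~\eqref{eq:asymP}.

\section{Asymptotics at Low $\ew$}\label{app:low}

Let $x_1=0$ and $\delta=n/a$, and suppose first that $a\to0$ and $\delta\to0$. For both noises,
\[
 \Pr(Z=0)=1+\Ord(n),\qquad \Pr(Z=1)=a\delta'\Pr(Z=0),\qquad \Pr(Z\ge k)=\Ord(n^k)\ \ (k\le3),
\]
where $\delta'\sim\delta$. We evaluate $\Ent(Q(y|X))$ for each output in turn.

For $y=0$, we have $Q(0|x)=\Pr(Z=0)e^{-ax}$, and the contribution is $\tfrac12a^2(\mu_2-1)+\ord(a^2)$.

For $y=1$, we have $Q(1|x)=\Pr(Z=0)\,ae^{-ax}(x+\delta')$. We expand at the positive points and keep the term $x=0$ exactly, which gives
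\[
 a\Bigl(c_1+p_1\delta'\log\delta'-a\,\E[X^2\log X]+\Ord(\delta+a^2)\Bigr).
\]

For $y=2$, we have $Q(2|x)=a^2\bigl(x^2/2+\ord(1)\bigr)$, and the contribution is
\[
 a^2\bigl(\E[X^2\log X]-\tfrac12\mu_2\log\mu_2\bigr)+\ord(a^2).
\]

The outputs $y\ge3$ contribute at most $\Pr(Y\ge3)\log(1/\min_jp_j)=\Ord(a^3)$. Adding up,
\begin{equation}\label{eq:lowreg}
 c_1-\frac{I(a)}a=\bigl(1+\ord(1)\bigr)\Bigl(p_1\delta\log\frac1\delta+|c_2|a\Bigr).
\end{equation}
Let $\nu=\sqrt{2p_1|c_2|\,n\log(1/n)}$. At $a=\nu/(2|c_2|)$ each term in the last bracket is asymptotic to $\nu/2$. Every maximizer $a$ of $I(a)/a$ therefore satisfies
\begin{equation}\label{eq:lowach}
 c_1-I(a)/a\le\bigl(1+\ord(1)\bigr)\nu\to0 .
\end{equation}

These maximizers lie in the regime of Eq.~\eqref{eq:lowreg}. First, Eqs.~\eqref{eq:crude} and~\eqref{eq:lowach} force $\delta\to0$. Second, let $I_0\ge I$ be the noiseless mutual information. A count of mean $kuX$ is a sum of $k$ conditionally independent counts of mean $uX$, so $I_0(ku)\le kI_0(u)$. Given a small $u_0>0$ and any $a\ge u_0$, choose an integer $k$ with $u=a/k\in[u_0,2u_0]$. The noiseless expansion gives
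\[
 I(a)/a\le I_0(u)/u\le c_1-|c_2|u_0/2 .
\]
By Eq.~\eqref{eq:lowach}, the maximizers thus tend to zero.

At a maximizer, Eqs.~\eqref{eq:lowreg} and~\eqref{eq:lowach} now imply $\delta=\Ord(\nu)$, and hence $\log(1/\delta)\ge(\frac12-\ord(1))\log(1/n)$. Since $a\delta=n$, the inequality of arithmetic and geometric means gives
\[
 p_1\delta\log\frac1\delta+|c_2|a\ge2\sqrt{p_1|c_2|\,n\log\frac1\delta}\ge\bigl(1-\ord(1)\bigr)\nu .
\]
Together with Eq.~\eqref{eq:lowach}, this proves Eq.~\eqref{eq:low}.

\end{document}
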